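# The Limits of NetSMF: A Sparsity–Pass Trade-off for Randomized Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how sparse the matrix in NetSMF can be made. NetSMF samples $M$ paths of an $n$-vertex network and builds a sparse matrix from them. It then runs a randomized SVD that multiplies $d$ Gaussian vectors by this matrix twice. Its guarantee holds with $M$ nearly linear in the number of edges, but concerns only the matrix.

We prove a lower bound for the embedding. Take any symmetric matrix whose support graph has at most $\beta$ vertices in each ball of radius $q$. In expectation, the depth-$q$ block Krylov space of $d$ Gaussian vectors captures at most a $4d(q+1)\beta/n$ fraction of any fixed $\pm1$ labelling.

Now fix $q$ and let $d=n^{o(1)}$. On every unweighted network whose maximum degree is within a constant factor of the average, capturing a constant fraction requires $M=\Omega(n(n/d)^{1/q})$. For NetSMF this is $\Omega(n^{3/2}/\sqrt d)$. Below this order, for fixed $d$ and any two classes of linear size, every affine classifier errs on at least about half of one class. For $q,d\ge2$, planted partition networks show that the order is tight. We also construct networks on which sparsification and randomized SVD each preserve the communities, while their composition loses them.

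## 1 Introduction

Matrix factorization is one of the main approaches to network embedding. NetMF [14] factorizes the element-wise logarithm of a random-walk matrix, which is usually too dense to store. NetSMF, due to Qiu et al. [15], makes two approximations. It replaces the matrix by a sparse one built from $M$ sampled paths, and it replaces the SVD by a randomized SVD [10] with two passes over that matrix.

Qiu et al. bound the error of the first approximation when $M$ is of order $Tm\epsilon^{-2}\log n$, where $m$ is the number of edges, $T$ the window size and $\epsilon$ the accuracy. Later systems reduce the number of non-zeros to $O(n\log n)$ [21]. It is natural to ask whether a guarantee at this sparsity can be extended to the embedding that the algorithm returns.

We show that, for Gaussian randomized SVD with a constant number of passes, it cannot. After $q$ passes, a vertex has seen only the random numbers within distance $q$ of it. This observation is not yet a lower bound, because orthonormalization and the final SVD are global and can amplify arbitrarily small cancellations. We prove that these steps gain at most a constant factor over selecting one ball of radius $q$ for each computed vector.

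The closest earlier result is by Zhang and Tang [22]. They found a phase transition in the number of power iterations for signal-plus-noise matrices, which corresponds to the exponent $1+1/q$ for random graphs with independent edges. Our bounds need no random model, and the main one makes no assumption on the spectrum. To our knowledge, they are the first such bounds that hold for every matrix with sparse rows (Table 1).

**Table 1: Lower bounds for iterative factorization.**

| | Input | Algorithms |
|---|---|---|
| Zhang and Tang [22] | signal plus noise, with a trace growth condition | subspace iteration |
| Query bounds [3, 17] | a constructed hard distribution | all matrix–vector algorithms |
| Theorems 1 and 2 | every symmetric matrix with small balls | Gaussian block Krylov of any depth |

Our contributions are as follows.

**A Bound for Every Sparse Matrix.** Theorem 1 limits what a Gaussian Krylov space can capture in terms of the zero pattern alone. Theorem 2 limits the accuracy of affine classifiers, even when they are trained on all the labels.

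**Sample Complexity.** On every unweighted, nearly regular network, NetSMF with $d=n^{o(1)}$ needs $\Omega(n^{3/2}/\sqrt d)$ samples (Corollary 1). For subspace iteration, Theorem 3 extends the obstruction to sparsifiers with arbitrary row sizes, provided that some spread-out vector has a large Rayleigh quotient.

**Tightness.** On planted partition networks we match the lower bound for fixed $q\ge2$ and $2\le d=n^{o(1)}$. When $d\to\infty$, we find the limiting overlap at the threshold (Theorem 4). Theorem 5 gives an example in which only the combination of the two approximations fails.

## 2 Preliminaries

Let $G$ be an undirected network without isolated vertices. It has adjacency matrix $A$, degrees $d_u$, degree matrix $D$ and walk matrix $P=D^{-1}A$. Write $\operatorname{tlog}x=\log\max(1,x)$, applied to matrices element-wise. For window size $T$ and $b\ge1$ negative samples, the *NetMF matrix* is
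$$N=\operatorname{tlog}\Big(\frac{\operatorname{vol}(G)}{bT}\sum_{r=1}^TP^rD^{-1}\Big).$$

On an unweighted network, NetSMF draws $M$ independent samples. Each sample picks $r\in[T]$ uniformly and records the unordered pair of endpoints of a stationary $r$-step walk. Let $c_{uv}$ count the samples with endpoints $\{u,v\}$, and let $\widetilde L$ be the Laplacian with edge weights $mc_{uv}/M$. The *NetSMF matrix* is
$$S=\operatorname{tlog}\Big(\frac{\operatorname{vol}(G)}{b}D^{-1}(D-\widetilde L)D^{-1}\Big).\tag{1}$$

The factorization [15, Algorithm 3] draws an independent standard Gaussian matrix $\Omega\in\mathbb R^{n\times d}$. It orthonormalizes $S\Omega$, multiplies by $S$ again, and computes the SVD of the product. Almost surely, the columns of the embedding therefore span $\operatorname{range}(S^2\Omega)$. We allow any number of passes.

**Definition 1.** Let $S$ be a real symmetric matrix and $q\ge1$. A *$q$-pass space* is either

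- the *power space* $\operatorname{range}(S^q\Omega)$, of width $h=d$, or
- the *Krylov space* $\operatorname{range}[\Omega,S\Omega,\dots,S^q\Omega]$, of width $h=d(q+1)$.

A *$q$-pass embedding* is a matrix whose columns lie in this space. It may otherwise depend arbitrarily on $S$, $\Omega$ and the labels.

Oversampling is included in $d$. The *support graph* of $S$ joins $u\ne v$ when $S_{uv}\ne0$. Table 2 lists the remaining notation.

**Table 2: Notations.**

| Notation | Description |
|---|---|
| $\beta_q$ | largest number of vertices in a radius-$q$ ball of the support graph |
| $\Pi$ | orthogonal projector onto the $q$-pass space |
| $\lVert\Pi y\rVert^2/n$ | *overlap* of the space with a labelling $y\in\{\pm1\}^n$ |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\varphi(t)$ | $t/(1+t)$, applied to matrices through their eigenvalues |
| $\mathrm{Cat}_q$ | Catalan number $\binom{2q}{q}/(q+1)$ |

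The overlap is the fraction of $\|y\|^2$ explained by the best least-squares fit from the space. "With high probability" means with probability tending to one.

## 3 The Sparsity–Pass Trade-off

We first give two bounds for arbitrary matrices. We then apply them to path sampling and consider other sparsifiers. The theorems are proved in the Appendix.

### 3.1 Bounds for Every Sparse Matrix

**Theorem 1.** *For every real symmetric $S$, either $q$-pass space, and every fixed $x\in\mathbb R^n$,*
$$\mathbb E_\Omega\|\Pi x\|^2\le4h\beta_q\|x\|_\infty^2 .$$

The constant 4 cannot be replaced by a number below 1. Let $S$ consist of $n/\beta\ge d$ disjoint all-ones blocks of size $\beta$. Its power space is a uniformly random $d$-dimensional space of block-constant vectors, so $\mathbb E\|\Pi\mathbf 1\|^2=d\beta$.

Embeddings are usually evaluated by vertex classification, often after normalizing their rows. A small overlap does not rule out a good classifier, so we prove a separate bound.

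**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $S$ be real symmetric, let $Y$ be a fixed non-empty set of vertices, and let $0<\eta<1/2$. With probability at least*
$$1-(h/\eta)^{c_0h}\exp\Big(-\frac{\eta^2|Y|}{2\beta_q}\Big),$$
*every vector in the $q$-pass space is positive on at most $(\frac12+\eta)|Y|$ vertices of $Y$.*

*If this event holds for two disjoint classes, then every affine classifier on the rows of a $q$-pass embedding errs on at least a $\frac12-\eta$ fraction of one class. This remains true after arbitrary positive rescaling of the rows.*

Theorem 2 uses only that the rows of $\Omega$ are independent and symmetrically distributed.

### 3.2 Sample Complexity of NetSMF

Call a sequence of networks *nearly regular* if $d_{\max}=O(m/n)$.

**Corollary 1.** *Let $G$ be unweighted, let $S$ be its NetSMF matrix, and put $\Delta=1+12Md_{\max}/\operatorname{vol}(G)+2\log_2n$. Every fixed labelling $y$ satisfies*
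$$\mathbb E\|\Pi y\|^2\le4h\Delta^q+1.\tag{2}$$
*In particular, for nearly regular networks, fixed $q$ and $d=n^{o(1)}$:*

1. *If $d(M/n)^q=o(n)$, the overlap tends to zero in probability.*
2. *If $d\log(2d)(M/n)^q=o(n)$, then for any two fixed disjoint classes of size $\Omega(n)$, with high probability every affine classifier errs on at least a $\frac12-o(1)$ fraction of one class.*

*Proof.* The number of samples with endpoint $u$ is binomial with mean at most $2Md_u/\operatorname{vol}(G)$. By Lemma 1(i) in the Appendix, with probability at least $1-1/n$ it is at most
$$12Md_u/\operatorname{vol}(G)+2\log_2n\tag{3}$$
for all $u$. On this event, $\beta_q\le\Delta^q$. Condition on $S$ and apply Theorems 1 and 2, letting $\eta\to0$ slowly. ∎

The proof uses only the positions of the non-zeros. It is therefore unaffected by changing the weights, replacing the logarithm by another function that preserves zero, or changing the distribution of path lengths.

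**Complexity Analysis.** Suppose we want constant expected overlap on an unweighted, nearly regular network. With two passes, (2) forces $d(M/n+\log n)^2=\Omega(n)$. Whatever $d$ is, the time and space expressions given for NetSMF in [15] then satisfy
$$Md+nd^2=\Omega(n^{3/2}),\qquad M+nd=\Omega(n^{4/3}).$$
If instead $M/n$ and $d$ are polylogarithmic, then (2) forces $q=\Omega(\log n/\log\log n)$.

**Power-Law Degrees.** Suppose that the $i$-th largest degree of an unweighted network is $O((m/n)(n/i)^a)$ for a fixed $0\le a<1$. Put $\Delta'=(M/n+\log n)n^a$. By (3), the $i$-th closed neighborhood in the support graph has size $O(\Delta'i^{-a})$.

A ball of radius two is a union of $O(\Delta')$ such neighborhoods, so $\beta_2=O(\Delta'^{\,2-a})$. For fixed $d$, constant expected overlap after two passes thus requires
$$M=\Omega\big(n^{1+(1-a)^2/(2-a)}\big).$$
For power-law exponent 3, which is $a=1/2$, this is $\Omega(n^{7/6})$.

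### 3.3 Other Sparsifiers

A different sparsifier could include a few dense rows, making $\beta_q$ large. For subspace iteration, the next theorem needs only the total number of non-zeros.

**Theorem 3.** *Let $S\ne0$ be symmetric with at most $sn$ non-zeros. Suppose that a unit vector $x$ satisfies $\|x\|_\infty^2\le\mu/n$ and $|x^\top Sx|\ge\theta\|S\|$, where $\theta>0$. Then the projector onto the power space satisfies*
$$\mathbb E\,\Pi\preceq\frac{4d\mu}{n}\Big(\frac{64\mu s}{\theta^4}\Big)^qI .$$

For example, suppose that $N\ne0$ and that its mean row sum is at least $\theta_0$ times its largest row sum. Then $\mathbf 1^\top N\mathbf 1/n\ge\theta_0\|N\|$. If some multiple of $S$ is within $\theta_0\|N\|/2$ of $N$ in spectral norm, the hypothesis holds with $\mu=1$ and $\theta=\theta_0/3$.

For fixed $q$ and $\theta_0$, every such approximation with $o(n(n/d)^{1/q})$ non-zeros therefore has $\mathbb E\|\Pi N\|_F^2=o(\|N\|_F^2)$. This holds however the approximation was computed, provided it is independent of $\Omega$.

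**Discussion on the Assumptions.** Let $x$ be the normalized indicator of the vertices $2,\dots,n$, and let $d\ge2$. The matrix $S_0=xe_1^\top+e_1x^\top$ has fewer than $2n$ non-zeros, and its power space contains $x$. A count of non-zeros alone therefore gives no bound.

The matrix $I+S_0$ satisfies the hypothesis of Theorem 3 with $\theta=1/2$, $\mu=2$ and $s=3$, yet its one-pass Krylov space contains $x$. So Theorem 3, unlike Theorem 1, does not extend to Krylov spaces.

## 4 Planted Partition Networks

Qiu et al. suggest planted partitions as a setting for sharper error bounds. We use a regular version of this model to show that Corollary 1 is tight.

### 4.1 Networks

Fix $\lambda,\delta\in(0,1)$. A *planted partition sequence* consists of simple $g$-regular networks with $g=n^{\delta+o(1)}$ and balanced labellings $y$, such that

- $Ay=\lambda gy$, and
- all eigenvalues of $A$ on $\{\mathbf 1,y\}^\perp$ have absolute value at most $n^{o(1)}\sqrt g$.

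Such sequences exist for every $\delta$ and every rational $\lambda$, by the argument of Alon and Roichman [2]. Take a Cayley graph on $\mathbb F_2^t$ and let $y$ be parity. Choose $(1+\lambda)g/2$ non-zero generators of even weight and $(1-\lambda)g/2$ of odd weight, uniformly without replacement.

Every character other than $\mathbf 1$ and $y$ is balanced on both parity classes. Hoeffding's inequality and a union bound show that, with high probability, all their eigenvalues are $O(\sqrt{g\log n})$.

### 4.2 Results

Fix $T$, $b$ and $q$. Suppose that $k=2M/n=n^{\alpha+o(1)}$, where $0<\alpha<\min(1,T\delta)$ and $\alpha/\delta$ is not an integer. Define
$$j=\lfloor\alpha/\delta\rfloor,\qquad\kappa=\frac{T-j}{T}\,k,\qquad\bar\lambda=\frac1{T-j}\sum_{r=j+1}^T\lambda^r .$$
Paths of length at most $j$ hit the same few pairs repeatedly, so the logarithm suppresses them. The quantities $\kappa$ and $\bar\lambda$ describe the remaining paths.

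**Theorem 4.** *Under these assumptions, let $S$ be the NetSMF matrix of a planted partition sequence. The following limits hold in probability.*

1. *The span of the top two singular vectors of $S$ has overlap tending to 1 with $y$.*
2. *If $d\ge2$ and $d\kappa^q/n\to\infty$, the overlap of the power space tends to 1.*
3. *If $d\to\infty$ and $d\kappa^q/n\to\gamma\in(0,\infty)$, the overlap of the power space tends to*
$$\frac{\gamma\bar\lambda^{2q}}{\gamma\bar\lambda^{2q}+\mathrm{Cat}_q}.$$

For $q\ge2$ and $2\le d=n^{o(1)}$, take $\alpha=1/q$ and an irrational $\delta\in(1/(qT),1)$. Part 2 shows that any slowly diverging multiple of $n(n/d)^{1/q}$ samples suffices. The sign of $\Pi y$ then labels all but $o(n)$ vertices correctly.

The next example separates the two approximations, using the values of $T$, $b$ and $d$ from the experiments in [15].

**Theorem 5.** *Take a planted partition sequence with $\lambda=0.9$ and $\delta=0.3$. Let $T=10$, $b=1$, $d=128$ and $M=\lceil n^{1.4}\rceil$. The overlap of the embedding with $y$ has the following limits in probability.*

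| | Exact rank-$d$ SVD | Two-pass randomized SVD |
|---|---|---|
| NetMF matrix $N$ | 1 | 1 |
| NetSMF matrix $S$ | 1 | **0** |

Here $m=n^{1.3+o(1)}$. For large $n$, the sample size exceeds any constant multiple of the prescribed $Tm\epsilon^{-2}\log n$, even with $\epsilon=n^{-0.04}$.

**Example.** These asymptotic results do not contradict the experiments in [15]. The largest network there has $n\approx6.8\times10^7$, so $n^{3/2}/\sqrt d\approx4.9\times10^{10}$. It was embedded with $M\approx9.0\times10^{10}$. That network is far from regular, so this comparison only indicates scale.

## 5 Related Work

### 5.1 Large-Scale Network Embedding

NetSMF takes its sampler from Cheng et al. [5]. Sparsifying a matrix before factorizing it goes back to Achlioptas and McSherry [1].

LightNE 2.0 [21] adds downsampling, power iteration and a final propagation over the original network. Theorems 1 and 2 apply to its Gaussian factorization step, but not to the propagation. SketchNE [20] avoids the path-sampled matrix. Sarlós et al. [16] prove conditional time lower bounds for relative-error approximation of element-wise transformed matrix products. Our bounds are unconditional and concern a specific family of algorithms.

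### 5.2 Randomized Matrix Factorization

Upper bounds for subspace iteration and block Krylov methods appear in [10, 13]. Wang and Townsend [19] give refined bounds on subspace angles in terms of the singular values.

The upper bound of Zhang and Tang [22] contains the term $\sqrt{n/d}\,(\text{noise}/\text{signal})^q$. They prove that the resulting thresholds in $q$ are sharp under their trace growth condition. The scaling in Theorem 4 is thus anticipated by their work. What that theorem adds is the analysis of path sampling followed by the logarithm, and the limiting constant. The query bounds of [3, 17] cover more algorithms than ours, but only on specially constructed inputs.

### 5.3 Sampling and Locality

Dereziński et al. [8] approximate the expected projector of a Gaussian sketch by a ridge projector when the stable rank is large. Lemma 3 below is a one-sided comparison that needs no such condition and covers Krylov spaces. Its random halving comes from Cohen et al. [6].

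The determinantal identity in Lemma 2 is known; see [7]. Lemma 4 is a version of the container lemma of Braverman et al. [4]. We include proofs of both. Limits of purely local algorithms on block models were studied by Kanade, Mossel and Schramm [12].

## 6 Conclusion

The sparsity of a matrix and the number of passes used to factorize it cannot be chosen separately. On unweighted, nearly regular networks with $d=n^{o(1)}$, NetSMF needs $\Omega(n^{3/2}/\sqrt d)$ samples to capture a constant fraction of any fixed labelling. Planted partitions match this order for $d\ge2$.

**Future Work.** Our bounds assume that the starting block is independent of the matrix. It would be useful to know what data-dependent starting blocks can achieve. We also leave open whether the exponent for power-law degrees is tight.

## Appendix

We first give the lemmas and then prove the theorems.

**Lemma 1 (Standard tools).**

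(i) *(Chernoff.) If $X$ is binomial and $t\ge6\,\mathbb EX$, then $\Pr(X\ge t)\le2^{-t}$.*

(ii) *([9].) Let $X$ be a sum of $r$ Boolean functions of independent random bits, where each bit affects at most $\beta$ of the functions. Then $\Pr(X\ge\mathbb EX+\varepsilon r)\le e^{-2\varepsilon^2r/\beta}$.*

(iii) *([18].) Let $X_i$ be independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le2$ and $\|\sum\mathbb EX_i^2\|\le\sigma^2$. Then $\Pr(\|\sum X_i\|\ge t)\le2ne^{-t^2/(2\sigma^2+4t/3)}$.*

(iv) *([11].) Given a finitely supported probability measure, a set family of VC dimension $v\ge1$, and $0<\varepsilon\le1/2$, some set of $O((v/\varepsilon)\log(v/\varepsilon))$ points meets every member of measure greater than $\varepsilon$.*

**Lemma 2.** *If every column of $B$ has at most $\beta$ non-zeros, then for all $x$,*
$$x^\top\varphi(BB^\top)x\le\beta\|x\|_\infty^2\operatorname{tr}\varphi(BB^\top).$$

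*Proof.* Write $B_J$ for the columns indexed by $J$. The expansion in principal minors gives
$$\det(I+tBB^\top)=\sum_Jt^{|J|}\det(B_J^\top B_J).\tag{4}$$
Draw $J$ with probability proportional to $\det(B_J^\top B_J)$. The logarithmic derivative of (4) at $t=1$ gives $\mathbb E|J|=\operatorname{tr}\varphi(BB^\top)$.

Appending $x$ to $B_J$ multiplies its Gram determinant by $\operatorname{dist}(x,\operatorname{range}B_J)^2$. Applying (4) to $[B,x]$ therefore gives
$$1+x^\top(I+BB^\top)^{-1}x=\frac{\det(I+BB^\top+xx^\top)}{\det(I+BB^\top)}=1+\mathbb E\operatorname{dist}(x,\operatorname{range}B_J)^2 .$$
Hence $x^\top\varphi(BB^\top)x$ is the expected squared length of the projection of $x$ onto $\operatorname{range}B_J$. This space is supported on at most $\beta|J|$ coordinates, so the squared length is at most $\beta|J|\|x\|_\infty^2$. ∎

Let $p(z)=(z^q)$ for the power space and $p(z)=(1,z,\dots,z^q)$ for the Krylov space. Let $K\in\mathbb R^{n\times h}$ be the spanning matrix in Definition 1. For $\zeta>0$, put $\Pi_\zeta=K(\zeta I+K^\top K)^{-1}K^\top$. Then $0\preceq\Pi_\zeta\preceq I$, and $\Pi_\zeta\to\Pi$ as $\zeta\to0$.

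**Lemma 3.** *For each $\zeta>0$ there are random polynomials $f_1,\dots,f_h$ in the span of the entries of $p$ such that $Q=\sum_af_a^2$ satisfies*
$$\mathbb E\,\Pi_\zeta\preceq2\,\mathbb E\varphi(Q(S)),\qquad\mathbb E\operatorname{tr}\varphi(Q(S))\le2h .$$

*Proof.* Let $v_i$ be an orthonormal eigenbasis of $S$, with eigenvalues $\nu_i$. The vectors $\xi_i=\Omega^\top v_i$ are independent standard Gaussians, and $r_i=K^\top v_i=p(\nu_i)\otimes\xi_i$. For $J\subseteq[n]$, put $G_J=\zeta I+\sum_{i\in J}r_ir_i^\top$. Then
$$v_i^\top\Pi_\zeta v_{i'}=r_i^\top G_{[n]}^{-1}r_{i'} .$$
For $i\ne i'$, this changes sign under $\xi_i\mapsto-\xi_i$. So $\mathbb E\,\Pi_\zeta$ is diagonal in this basis. For $i\in J$, the Sherman–Morrison formula gives
$$r_i^\top G_J^{-1}r_i=\varphi(r_i^\top G_{J\setminus i}^{-1}r_i).\tag{5}$$

Let $J$ be an independent, uniformly random subset of $[n]$, and define $a_i=\mathbb E\varphi(r_i^\top G_{J\setminus i}^{-1}r_i)$. Since $G_{[n]\setminus i}\succeq G_{J\setminus i}$, equation (5) gives $v_i^\top(\mathbb E\,\Pi_\zeta)v_i\le a_i$. The event $i\in J$ is independent of $J\setminus i$, so (5) also gives
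$$\frac12\sum_ia_i=\mathbb E\sum_{i\in J}r_i^\top G_J^{-1}r_i=\mathbb E\operatorname{tr}(I-\zeta G_J^{-1})\le h .$$

Take a fresh standard Gaussian $\xi\in\mathbb R^d$, and let the $f_a(z)$ be the entries of $G_J^{-1/2}(p(z)\otimes\xi)$. Consider replacing $G_J$ by $G_{J\setminus i}$ in $\varphi(Q(\nu_i))$. This can only increase the value, and it changes nothing when $i\notin J$. The resulting variable has mean $a_i$ and is independent of the event $i\notin J$. Thus
$$a_i/2\le\mathbb E\varphi(Q(\nu_i))\le a_i .$$
Both claims follow, because $\varphi(Q(S))$ is diagonal in the same basis. ∎

For $w\in\mathbb R^h$, write $w^+=\{a:w^\top a>0\}$.

**Lemma 4.** *Let $\pi$ be a finitely supported probability measure on $\mathbb R^h$, and let $0<\varepsilon\le1/4$. There is a family of $(h/\varepsilon)^{O(h)}$ sets such that every $w^+$ lies in a member $C$ with $\pi(C\setminus w^+)\le\varepsilon$.*

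*Proof.* By Sauer's lemma, the sets $w^+$ cut at most $(t+1)^h$ subsets out of any $t$ points. The sets $(w_1^+\cup\dots\cup w_h^+)\setminus w_0^+$ cut out at most $(t+1)^{h(h+1)}$, so their VC dimension is $O(h^3)$. Let $\mathcal N$ be a net for them from Lemma 1(iv), together with the standard basis vectors. Then $|\mathcal N|=(h/\varepsilon)^{O(1)}$.

Given $w$, let $\mathcal F(w)$ be the cone of vectors $w'$ that satisfy $a^\top w'\ge0$ for $a\in\mathcal N\cap w^+$ and $a^\top w'\le0$ for $a\in\mathcal N\setminus w^+$. It contains $w$, and there are at most $(|\mathcal N|+1)^h$ such cones. For each non-zero cone $\mathcal F$ arising below, fix in advance a non-zero vector $\rho(\mathcal F)\in\mathcal F$.

Start with $w'=w$ and $\mathcal F=\mathcal F(w)$. While $\mathcal F\ne\{0\}$, subtract from $w'$ the largest non-negative multiple of $\rho(\mathcal F)$ that keeps it in $\mathcal F$. This multiple is finite because $\mathcal N$ spans $\mathbb R^h$. Some $a\in\mathcal N$ with $a^\top\rho(\mathcal F)\ne0$ now satisfies $a^\top w'=0$. Replace $\mathcal F$ by $\mathcal F\cap a^\perp$, which has smaller dimension.

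The process writes $w$ as a non-negative combination of at most $h$ vectors $\rho_i\in\mathcal F(w)$. Hence $C=\bigcup_i\rho_i^+$ contains $w^+$. The set $C\setminus w^+$ misses $\mathcal N$, so it has measure at most $\varepsilon$. Finally, $C$ is determined by $\mathcal F(w)$ and a list of at most $h$ points of $\mathcal N$. This leaves at most $(|\mathcal N|+1)^{2h}$ possibilities. ∎

**Lemma 5.** *In the setting of Theorem 4, put*
$$\ell=\log\frac n{kb},\qquad F=\frac\kappa n(\mathbf 1\mathbf 1^\top+\bar\lambda yy^\top),\qquad X=S/\ell-F .$$
*Then, in probability, $\|X\|=o(\kappa)$ and $\operatorname{tr}X^{2q}=\mathrm{Cat}_q\,n\kappa^q+o(n\kappa^q+\kappa^{2q})$.*

*Proof.* Below, $c>0$ is a constant that may decrease from line to line, and estimates of random quantities hold with high probability. For $u\ne v$, let $H_{uv}$ count the samples of length greater than $j$ with endpoints $\{u,v\}$. Put $H_{uu}=0$ and $\mu_{uv}=\mathbb EH_{uv}$. We split
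$$X=(\mathbb EH-F)+Z+R,\qquad Z=H-\mathbb EH,\qquad R=S/\ell-H .$$

**Step 1: The mean.** The matrix $\mathbb EH$ equals $W=\frac kT\sum_{r=j+1}^TP^r$ with its diagonal removed. Since $\alpha<(j+1)\delta$, the eigenvalue assumption gives
$$\|W-F\|\le n^{o(1)}kg^{-(j+1)/2}\le n^{-c}\sqrt k .$$
Each row of $F$ has norm $O(k/\sqrt n)$, and $\alpha<1$. So each row of $W$ has norm at most $n^{-c}\sqrt k$. Consequently,
$$\|\mathbb EH-F\|\le n^{-c}\sqrt k,\qquad\sum_v\mu_{uv}^2\le n^{-c}k,\qquad\kappa-\sqrt k\le\sum_v\mu_{uv}\le\kappa .\tag{6}$$

**Step 2: The fluctuation.** Each sample adds either zero or a matrix $e_ue_v^\top+e_ve_u^\top$ with $u\ne v$ to $H$. By (6), the expected squares of these summands add up to at most $\kappa I$. Lemma 1 gives $\|Z\|=O(\sqrt{k\log n})$ and shows that all row sums of $H$ are $O(k)$. We claim that
$$\operatorname{tr}Z^{2q}=(\mathrm{Cat}_q+o(1))\,n\kappa^q .\tag{7}$$

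Replace $M$ by an independent Poisson variable of mean $M$, using the same infinite sequence of samples. The count changes by at most $n$. Among the samples with indices in $[M-n,M+n]$, each vertex is an endpoint $O(\log n)$ times. So $H$ changes by $O(\log n)=o(\sqrt\kappa)$ in spectral norm, and it suffices to prove (7) when the entries above the diagonal are independent Poisson variables.

Put $\Lambda=1+\max\mu_{uv}$, which is $O(\sqrt k)$ by (6). Poisson central moments satisfy $|\mathbb EZ_{uv}^s|=O(\mu_{uv}\Lambda^{s/2-1})$ for fixed $s\ge2$. Expand the expected trace over closed walks of length $2q$. Only walks that use each of their edges at least twice contribute.

Fix the shape of such a walk, with $t\le q+1$ vertices. Bound $\mu_{uv}$ by $\Lambda$ on the edges outside a spanning tree, and sum over the tree using (6). The shape contributes $O(n\kappa^{t-1}\Lambda^{q-t+1})$, which is $o(n\kappa^q)$ unless $t=q+1$. The shapes with $t=q+1$ are the $\mathrm{Cat}_q$ rooted plane trees with each edge traversed twice. Each contributes $n(\kappa-O(\sqrt k))^q$.

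Two walks contribute to the variance only if they share an edge and together use each edge at least twice. Their union is connected, so the same count with $4q$ steps bounds the variance by $O(n\kappa^{2q})$. Chebyshev's inequality proves (7).

**Step 3: The logarithm.** By (1), an off-diagonal entry of $S$ is $\ell+\log c_{uv}$ if $c_{uv}\ge1$, and zero otherwise. Diagonal entries lie in $[0,\log n]$. Since $\ell=\Theta(\log n)$, all entries of $S/\ell$ are $O(1)$.

Let $B=\sum_{r=0}^jA^r$. It has $O(ng^j)\le n^{1-c}k$ non-zeros, because $j\delta<\alpha$. If $B_{uv}=0$, then $c_{uv}=H_{uv}$, and so $R_{uv}=0$ unless $H_{uv}\ge2$. Therefore
$$|R_{uv}|\le O(1)\big(\mathbf 1[B_{uv}>0]+H_{uv}\mathbf 1[H_{uv}\ge2]\big).\tag{8}$$
We have $H_{uv}^2\mathbf 1[H_{uv}\ge2]\le2H_{uv}(H_{uv}-1)$, and the right side has mean at most $2\mu_{uv}^2$. By (6) and Markov's inequality,
$$\sum_{u,v}|R_{uv}|\le n^{1-c}k,\qquad\|R\|_F^2\le n^{1-c}k .\tag{9}$$

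By (8), the matrix $|R|$ of absolute values is element-wise at most $U=c_1(B+H)$ for a constant $c_1$. Write $U=U_0+U_1$, where
$$U_0=c_1F+\frac{c_1}n\sum_{r=0}^jg^r(\mathbf 1\mathbf 1^\top+\lambda^ryy^\top).$$
The entries of $U_0$ are $O(k/n)$. Steps 1 and 2 and the eigenvalue assumption give $\|U_1\|\le n^{o(1)}\sqrt k$. Both matrices are symmetric with absolute row sums $O(k)$.

Fix an integer $s\ge1$. Every product in the expansion of $U^{2s-1}-U_1^{2s-1}$ contains a factor $U_0$, so its entries are $O(k^{2s-1}/n)$. Using (9),
$$\begin{aligned}
\operatorname{tr}R^{2s}&\le\operatorname{tr}(|R|U^{2s-1})\\
&\le\|R\|_F\sqrt n\,\|U_1\|^{2s-1}+O(k^{2s-1}/n)\sum_{u,v}|R_{uv}|=o(nk^s+k^{2s}).
\end{aligned}$$
Taking $s>1/\alpha$ gives $\|R\|=o(k)$, and hence $\|X\|=o(\kappa)$. Taking $s=q$ gives the trace estimate, by (6), (7) and the triangle inequality for the Schatten $2q$-norm. ∎

### Proof of Theorem 1

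In Lemma 3, write $Q(S)=BB^\top$ with $B=[f_1(S),\dots,f_h(S)]$. Each $f_a$ has degree at most $q$, so each column of $B$ is supported on a ball of radius $q$. Lemmas 2 and 3 give
$$\mathbb E\,x^\top\Pi_\zeta x\le2\beta_q\|x\|_\infty^2\,\mathbb E\operatorname{tr}\varphi(Q(S))\le4h\beta_q\|x\|_\infty^2 .$$
Let $\zeta\to0$ and use bounded convergence. ∎

### Proof of Theorem 2

Multiplying the rows of $\Omega$ by independent random signs preserves its law. Condition on the original rows, so that only the signs are random. Let $a_u\in\mathbb R^h$ be row $u$ of $K$, and let $\pi$ be the average of the laws of $a_u$ over $u\in Y$. This measure is finitely supported and symmetric, so $\pi(w^+)\le1/2$ for every $w$.

Apply Lemma 4 with $\varepsilon=\eta/2$, and keep the members $C$ with $\pi(C)\le(1+\eta)/2$. Every $w^+$ lies in one of them. The sign at a vertex affects only the rows $a_u$ within distance $q$ of it. By Lemma 1(ii), for each kept $C$,
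$$\Pr\Big(\#\{u\in Y:a_u\in C\}>(\tfrac12+\eta)|Y|\Big)\le e^{-\eta^2|Y|/(2\beta_q)} .$$
A union bound proves the first claim, since every vector in the space has the form $Kw$.

An affine classifier on rescaled rows predicts the first class at $u$ exactly when $t_uf_u+t_0>0$. Here $t_u>0$ is the row scale, $t_0$ is the intercept, and $f$ lies in the space. If $t_0\le0$, predicting the first class requires $f_u>0$. If $t_0>0$, predicting the second class requires $-f_u>0$. The first claim applies to both $f$ and $-f$. ∎

### Proof of Theorem 3

Scale so that $\|S\|=1$, and put $t=16\mu s/\theta^2$. At most $sn/t$ rows have more than $t$ non-zeros. The part of $x$ on these rows has norm at most $\theta/4$. Zeroing these rows and the corresponding columns gives a matrix $S'$ with $|x^\top S'x|\ge\theta/2$.

Each row of $S'^q$ has at most $t^q$ non-zeros. Jensen's inequality and the Cauchy–Schwarz inequality give
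$$(\theta/2)^{2q}\le\|S'^qx\|^2\le\frac{t^q\mu}n\operatorname{tr}S'^{2q}\le\frac{t^q\mu}n\operatorname{tr}S^{2q}.\tag{10}$$
The last step holds because zeroing rows and columns cannot increase any singular value.

For the power space, the polynomial in Lemma 3 is $Q(z)=\omega z^{2q}$ for a random $\omega\ge0$. Concavity gives $\varphi(\omega z^{2q})\ge z^{2q}\varphi(\omega)$ for $|z|\le1$. Hence $\mathbb E\varphi(\omega)\operatorname{tr}S^{2q}\le2d$, and
$$\mathbb E\,\Pi_\zeta\preceq2\,\mathbb E\varphi(\omega)\,I\preceq\frac{4d}{\operatorname{tr}S^{2q}}\,I .$$
Substitute (10) and let $\zeta\to0$. ∎

### Proof of Theorem 4

Order the eigenvalues $\nu_i$ of $S/\ell$ by decreasing absolute value, with eigenvectors $v_i$. Lemma 5 and Weyl's inequality give
$$\nu_1=(1+o(1))\kappa,\qquad\nu_2=(\bar\lambda+o(1))\kappa,\qquad\nu_3=o(\kappa).$$
Since $0<\bar\lambda<1$, the Davis–Kahan theorem gives $\|v_2-y/\sqrt n\|=o(1)$ for a suitable sign of $v_2$. This proves Part 1.

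Put $\tau=\sum_{i\ge3}\nu_i^{2q}$. Since $F$ has rank two, the singular values of $X$ satisfy $\sigma_{i+4}(X)\le|\nu_{i+2}|\le\sigma_i(X)$. Therefore
$$\tau=\mathrm{Cat}_q\,n\kappa^q+o(n\kappa^q+\kappa^{2q}).$$
Condition on $S$. With $\xi_i=\Omega^\top v_i$ and $\Gamma=\sum_{i\ge3}\nu_i^{2q}\xi_i\xi_i^\top$,
$$\|\Pi v_2\|^2=\max_{w}\frac{\nu_2^{2q}(\xi_2^\top w)^2}{\nu_1^{2q}(\xi_1^\top w)^2+\nu_2^{2q}(\xi_2^\top w)^2+w^\top\Gamma w},\tag{11}$$
where $w$ ranges over unit vectors with non-zero denominator.

Let $w_0$ be the unit vector along the component of $\xi_2$ orthogonal to $\xi_1$. Then $(\xi_2^\top w_0)^2$ has law $\chi^2_{d-1}$, and $\mathbb E\,w_0^\top\Gamma w_0=\tau$. In Part 2 we have $\tau=o(d\kappa^{2q})$, so the ratio at $w_0$ tends to 1.

In Part 3 we have $\tau=(\mathrm{Cat}_q+o(1))n\kappa^q$ and $d\nu_3^{2q}=o(\tau)$. For a fixed unit vector $w$ and $0<\varepsilon<1$, Bernstein's inequality for weighted sums of squared Gaussians gives
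$$\Pr(|w^\top\Gamma w-\tau|>\varepsilon\tau)\le2\exp(-c\varepsilon^2\tau/\nu_3^{2q}).$$
A union bound over a $\frac14$-net of the sphere, of size at most $9^d$, yields $\|\Gamma-\tau I\|=o(\tau)$.

Both $\|\xi_2\|^2$ and $(\xi_2^\top w_0)^2$ are $(1+o(1))d$. Evaluate (11) at $w_0$ for a lower bound, and drop the $\xi_1$ term for an upper bound. Both bounds equal
$$\frac{d\bar\lambda^{2q}\kappa^{2q}}{d\bar\lambda^{2q}\kappa^{2q}+\mathrm{Cat}_q\,n\kappa^q}+o(1),$$
which proves Part 3. ∎

### Proof of Theorem 5

The second row of the table follows from Theorem 4(1) with $\alpha=0.4$ and from Corollary 1.

For the first row, note that $N=\operatorname{tlog}(\frac n{10}\sum_{r=1}^{10}P^r)$. The powers with $r\le3$ have at most $n^{1.9+o(1)}$ non-zeros. For $r\ge4$, the eigenvalue assumption gives
$$\|nP^r-\mathbf 1\mathbf 1^\top-\lambda^ryy^\top\|_F^2\le n^{3+o(1)}g^{-4}=n^{1.8+o(1)} .$$
Put $t=\frac1{10}\sum_{r=4}^{10}0.9^r=0.342\ldots$, so that $0.7-t<1<0.7+t$. Then
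$$N_0=\operatorname{tlog}(0.7\cdot\mathbf 1\mathbf 1^\top+t\,yy^\top)=an\,\Pi_0,$$
where $a=\frac12\log(0.7+t)>0$ and $\Pi_0$ projects onto $\operatorname{span}(\mathbf 1,y)$.

On the support of the first three powers, the entries of $N$ are at most $\log n$. Elsewhere, we use that $\operatorname{tlog}$ is 1-Lipschitz. Together these give $\|N-N_0\|_F^2\le n^{1.9+o(1)}$, and so $\|N/(an)-\Pi_0\|_F=o(1)$. The Davis–Kahan theorem settles the case of the exact SVD.

Since $d$ is fixed, we also have $\|(N/(an))^2\Omega-\Pi_0\Omega\|_F\to0$ in probability. In an orthonormal basis of $\operatorname{span}(\mathbf 1,y)$, the matrix $\Pi_0\Omega$ is a $2\times128$ standard Gaussian matrix. Thus $\Pi_0\Omega w=y/\sqrt n$ has a solution $w$ that is bounded in probability. The distance from $y/\sqrt n$ to $\operatorname{range}(N^2\Omega)$ therefore tends to zero. ∎
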